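# An Entropy Formula for the Price of Unbiased Spectral Risk Subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minibatch subgradients of a spectral risk are biased. Randomizing the batch size and the weights removes the bias, at a price that we measure by the expected batch size times the second moment. We show that this price is governed by the entropy of the increments of the spectrum. For a spectrum $s$ that is Lipschitz near its endpoints, the price stays bounded as the dataset grows if and only if $s$ is absolutely continuous and $s'\in L\log L$. For the average of the $k\le n/2$ largest of $n$ losses, the price is $\Theta((n/k)\log^2(k+1))$, even for adaptive estimators. The squared logarithm paid by multilevel Monte Carlo estimators is therefore unavoidable.

## 1 Introduction

Spectral risk minimization replaces the average training loss by a weighted average of the sorted losses:

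$$\min_{w\in\mathbb R^d}\Big[\mathscr R_\sigma(w):=\sum_{i=1}^n\sigma_i\,\ell_{(i)}(w)\Big].\tag{1}$$

Here $\ell_{(1)}(w)\le\dots\le\ell_{(n)}(w)$, and the *spectrum* $0\le\sigma_1\le\dots\le\sigma_n$ sums to one. Usually $\sigma$ is the discretization $\sigma^{(n)}_i=\int_{(i-1)/n}^{i/n}s(t)\,dt$ of a non-decreasing density $s$.

Mehta et al. (2023) analyze the natural stochastic subgradient method for (1). It draws a minibatch, sorts it, and weights its gradients by a coarser discretization of $s$. This estimate is biased, and the unbiased alternative they describe evaluates all $n$ losses. Their bounds measure the difficulty of a spectrum by the distance of $s$ from the uniform density, in supremum norm, Kullback–Leibler (KL) divergence or $\chi^2$ divergence.

Nothing forces the batch size to be fixed, or the weights to be a discretization of $s$. If both may be chosen at random, *which property of the spectrum determines the cost of removing the bias?* We show that it is the KL divergence from uniformity of the spectrum's *increments*.

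In Sec. 2, we bound the optimal cost from both sides for every spectrum and every $n$, and deduce the $L\log L$ criterion. In Sec. 3, we construct the estimator and apply it to optimization. We also determine the optimal cost for the superquantile among all adaptive estimators, at every level of bias. Sec. 4 discusses limitations.

**Related work.** The closest work is that of Levy et al. (2020), who adapt the multilevel estimator of Blanchet and Glynn (2015) to the superquantile, or CVaR, with tail fraction $\alpha$. Their estimator is unbiased for a large-batch surrogate. Its cost times its second moment is $1/\alpha$ times a squared logarithm. Their lower bound concerns optimization and does not contain the logarithms. Ghosh and Squillante (2020) use multilevel randomization for other distributionally robust objectives.

Fixed batches suffice for objectives defined through the order statistics of a fixed number of draws. Examples are extremiles of integer order (Daouia et al., 2019) and the objectives of Parmas et al. (2026). LSVRG (Mehta et al., 2023), Prospect (Mehta et al., 2024) and SOREL (Ge and Jiang, 2024) control the bias through full passes or tables of size $n$. We know of no published criterion for bounded cost, and no published lower bound matching the multilevel estimator.

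Our tools have classical sources. Work-normalized efficiency is studied by Glynn and Whitt (1992), and random selection of one term of a series by Rhee and Glynn (2015). Our use of generating functions follows the Poisson estimator (Beskos et al., 2006). Bernoulli factories show a related link between smoothness and sampling cost (Nacu and Peres, 2005; Holtz et al., 2011). The class $L\log L$ enters through the decomposition of Calderón and Zygmund (1952) and the converse inequalities of Stein (1969) and Gundy (1969). Our adaptive lower bound is a multiscale form of the sequential Cramér–Rao argument (Wolfowitz, 1947).

## 2 The Price of a Spectral Risk Measure

In this section, we define the price of unbiasedness and express it in terms of the spectrum.

**Notation.** The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. Intervals of ranks contain only integers. Let $n\ge2$, let the losses be convex, and fix $w$. Rank the examples $r=0,\dots,n-1$ from the largest loss down, breaking ties by index. Let $g_r$ be the (sub)gradient of the example of rank $r$, and set $\lambda(r)=\sigma_{n-r}$. By Mehta et al. (2023, Prop. 2),

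$$\langle\lambda,g\rangle:=\sum_r\lambda(r)g_r\in\partial\mathscr R_\sigma(w).$$

One oracle call returns the loss and the gradient of one example.

**Minibatch rules.** A *minibatch rule* draws a size $M\in\{0,\dots,n\}$ and weights $\hat\sigma\in\mathbb R^M$ from a fixed joint distribution. It samples $M$ distinct examples uniformly, sorts them, and returns the $\hat\sigma$-weighted sum $v$ of their gradients. The weights may be negative.

We can write $v=\langle\hat\lambda,g\rangle$, where $\hat\lambda$ is supported on the sampled ranks and the law of $(M,\hat\lambda)$ does not depend on the data. The rule is *unbiased* for a vector $\lambda\in\mathbb R^n$ if $\mathbb E\hat\lambda=\lambda$. Let $V$ be the supremum of $\mathbb E\|v\|^2$ over all dimensions and all gradients of Euclidean norm at most one. The *price* of $\lambda$ is

$$\mathsf P(\lambda):=\inf\{\mathbb E[M]\cdot V:\ \text{the rule is unbiased for }\lambda\}.$$

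Reversing the ranks does not change the price, so we also write $\mathsf P(\sigma)$. The uniform spectrum has price one.

**Proposition 1.** *The function $\sqrt{\mathsf P}$ is a norm on $\mathbb R^n$, and $n\|\lambda\|_2^2\le\mathsf P(\lambda)\le n\|\lambda\|_1^2$.*

*Proof.* Homogeneity is clear. Given two rules with mean sizes $M_i$ and second moments $V_i$, run rule $i$ with probability $\pi_i\propto\sqrt{V_i/M_i}$ and divide its output by $\pi_i$. The result is unbiased for the sum, with product at most $(\sum_i\sqrt{M_iV_i})^2$.

The full batch gives the upper bound. Each rank is sampled with probability $\mathbb E[M]/n$. Orthonormal gradients and Cauchy–Schwarz therefore give $V\ge\sum_r\mathbb E\hat\lambda(r)^2\ge n\|\lambda\|_2^2/\mathbb E[M]$. ∎

**Entropy of the increments.** Index each increment of $\sigma$ from the nearer end:

$$\nu^+(k)=\sigma_{n-k+1}-\sigma_{n-k}\quad(1\le k\le n/2),\qquad \nu^-(k)=\sigma_{k+1}-\sigma_k\quad(1\le k<n/2).$$

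Both sequences are zero elsewhere. A *block* $I$ consists of a sign and a scale $R=2^j\le n/2$. Let $\nu_I$ be the restriction of $\nu^\pm$ to $[R,2R)$, and let $m_I$ be its total mass. Cut $[R,2R)$ into *cells* $Q$ of length $b=2^{\lceil j/2\rceil}\in[\sqrt R,\sqrt{2R}]$, and define

$$H_I:=\sum_Q\frac{\nu_I(Q)}{m_I}\log\frac{\nu_I(Q)/m_I}{b/R},\qquad \gamma_I:=\sqrt{nR}\;m_I\,(1+H_I),$$

with $\gamma_I=0$ if $m_I=0$. Thus $H_I\in[0,\frac12\log R]$ is the KL divergence of the normalized cell masses from the uniform distribution.

**Theorem 2.** *For every $n$ and every spectrum $\sigma$,*

$$c\Big(1+\max_I\gamma_I\Big)^2\le\mathsf P(\sigma)\le C\Big(1+\sum_I\gamma_I\Big)^2 .$$

*Proof sketch.* A Lipschitz bump of height one within the first $R$ ranks has price $O(nR)$, whatever its width (Prop. 4). The contribution of a block is, up to a small remainder, a sum of bumps of total height $O(m_I(1+H_I))$. Conversely, a batch of size $M$ cannot resolve shifts of the ranks smaller than $\sqrt{nR/M}$. This bounds a square function of the increments, which in turn bounds their entropy. See Appxs. A and B. ∎

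The two sides agree up to constants when boundedly many blocks dominate, or when the $\gamma_I$ decay geometrically away from the largest. This is enough to locate the threshold for bounded price.

**Theorem 3.** *Let $s$ be a bounded non-decreasing probability density on $[0,1]$.*

*(a) If $s$ is absolutely continuous, then for all $n$,*
$$\sqrt{\mathsf P(\sigma^{(n)})}\le C\Big(\|s\|_\infty+\int_0^1s'\log^+s'\Big).$$

*(b) If $\liminf_n\mathsf P(\sigma^{(n)})<\infty$, then on every compact subinterval of $(0,1)$, $s$ is absolutely continuous and $s'\log^+s'$ is integrable.*

*In particular, if $s$ is Lipschitz near $0$ and $1$, the price is bounded if and only if $s$ is absolutely continuous and $\int s'\log^+s'<\infty$.*

Hölder continuity is neither sufficient nor necessary. Twice the Cantor function is a Hölder continuous spectrum whose price tends to infinity. A spectrum with

$$s'(t)\propto|t-\tfrac12|^{-1}\log^{-a}\big(1/|t-\tfrac12|\big),\qquad a>1,$$

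is not Hölder continuous of any order, and its price is bounded exactly when $a>2$. Tab. 1 lists the standard examples.

| Risk | Spectrum | Price |
|---|---|---|
| $\rho$-extremile, $1\le\rho\le n$ | $s(t)=\rho t^{\rho-1}$ | $\asymp\rho$ |
| $\rho$-exponential, $1\le\rho\le n$ | $s(t)\propto e^{\rho t}$ | $\asymp\rho$ |
| Top-$k$ average (superquantile), $k\le n/2$ | $\sigma_i=\mathbb 1\{i>n-k\}/k$ | $\asymp(n/k)\log^2(k+1)$ |
| Any spectral risk | $\sigma$ | $\le Cn\sigma_n\log^2 n$ |

*Table 1: Prices of common spectral risks (proved in Appx. D).*

## 3 Stochastic Subgradient Estimators

We now describe the estimator behind the upper bound, and then ask whether adaptivity can improve on it.

**Estimating a bump.** Let $J\subseteq[0,R)$ be an interval of $l$ ranks, with $R\le n$. A *bump* on $J$ is a function $\phi:\{0,1,\dots\}\to\mathbb R$ that vanishes outside $J$ and satisfies $|\phi(r+1)-\phi(r)|\le1/l$ for all $r\ge0$.

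Algorithm 1 locates $J$ roughly with a pilot sample, and then estimates one randomly chosen Fourier mode. Sampling *at rate* $p$ means including each example independently with probability $p$. The algorithm uses only the relative order of the sampled losses.

> **Algorithm 1: Unbiased rule for a nonzero bump $\phi$**
>
> **Precompute:**
> - $p_0=\min\{1,R/l^2\}$ and $\tau=e^{-1/R}$.
> - $W(x)=\big(1-\operatorname{dist}(x/p_0,J)/(2l)\big)_+$ and $\chi(r)=\mathbb E\,W(\operatorname{Bin}(r,p_0))$.
> - $u(r)=\tau^{-|r|}\phi(|r|)/\chi(|r|)$ if $|r|\in J$, and $u(r)=0$ for other $r\in\mathbb Z$.
> - $F(\theta)=\sum_{r}u(r)e^{-\mathrm ir\theta}$, which is real, and $A=\sum_ru(r)^2$.
>
> **Sample:**
> 1. Draw $\theta\in[0,2\pi)$ with density $F^2/(2\pi A)$.
> 2. Set $\zeta=\tau e^{\mathrm i\theta}$, $p=|1-\zeta|^2/(2\operatorname{Re}(1-\zeta))$ and $z=1+(\zeta-1)/p$.
> 3. Draw a pilot sample at rate $p_0$. Let $B_r$ count its members ranked before $r$.
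> 4. Draw an independent sample at rate $p$, with ranks $r_0<r_1<\cdots$.
> 5. Return $v=\dfrac{A}{pF(\theta)}\sum_j\operatorname{Re}(z^j)\,W(B_{r_j})\,g_{r_j}$.

**Proposition 4.** *Algorithm 1 is a minibatch rule that is unbiased for $\phi$, with $\mathbb E[M]\,V\le CnR$.*

**SGD analysis.** The price multiplies the usual guarantee for stochastic subgradient descent. Let $\mathscr R_{\sigma,\mu}=\mathscr R_\sigma+\frac\mu2\|\cdot\|^2$ with $\mu>0$.

**Corollary 5.** *Let the losses be convex and $G$-Lipschitz. With a suitable minibatch rule, $T$ steps of projected SGD use $T$ oracle calls in expectation and return $\bar w$ with*

$$\mathbb E\,\mathscr R_{\sigma,\mu}(\bar w)-\min\mathscr R_{\sigma,\mu}\le\frac{12\,\mathsf P(\sigma)\,G^2}{\mu(T+1)}.$$

There is no bias term and no smoothing. If $s'\in L\log L$, the bound is uniform in $n$.

**Adaptive estimators.** An *adaptive estimator* is any randomized algorithm that makes oracle calls at $w$ and returns a vector $v$. Its queries, stopping time and output may depend arbitrarily on the losses and gradients it has seen.

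Suppose that, on every dataset with gradients of norm at most one, it makes at most $N$ calls in expectation and satisfies $\mathbb E\|v\|^2\le V$ and $\|\mathbb Ev-\langle\lambda,g\rangle\|\le\beta$. Let $\mathsf P^{\rm ad}_\beta(\lambda)$ be the infimum of $NV$ over such estimators. Then $\mathsf P^{\rm ad}_0\le\mathsf P$. The proof of Prop. 1 shows that $\sqrt{\mathsf P^{\rm ad}_0}$ is homogeneous and subadditive.

**Theorem 6.** *For the top-$k$ average with $1\le k\le n/2$, and for $0\le\beta\le1/2$,*

$$\mathsf P^{\rm ad}_\beta\asymp\frac nk\,\log^2\min\Big\{k+1,\frac1\beta\Big\}.$$

*The lower bound holds already for $d=1$, and a minibatch rule attains the upper bound.*

*Proof sketch.* We make the subgradient a Lipschitz function of an unknown coin bias. The bias is drawn from a Cantor set on which the slope of this function changes sign at every scale. Correlating the output with an alternating sum of the digits gains a fixed amount per scale. Given the observations, however, the terms of this sum nearly cancel, and Wald's identity bounds what remains. See Appx. C. ∎

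It follows that no integrability condition on $s'$ weaker than $L\log L$ suffices, for any kind of estimator.

**Corollary 7.** *Let $\Psi:[0,\infty)\to[0,\infty)$ satisfy $\Psi(0)=0$ and $\Psi(x)=o(x\log x)$ as $x\to\infty$. There is a bounded absolutely continuous spectrum $s$ with $\int\Psi(s')<\infty$ and $\sup_n\mathsf P_0^{\rm ad}(\sigma^{(n)})=\infty$.*

## 4 Discussion

The cost of debiasing minibatch SGD for a spectral risk is governed by the entropy of the increments of the spectrum. This gives an $L\log L$ criterion for bounded cost, and it identifies the squared logarithm of multilevel estimators as the squared entropy of a jump.

Two gaps remain. Thm. 2 has a maximum over blocks on one side and a sum on the other, and these differ when many blocks contribute comparably. For adaptive estimators, we settle the superquantile and the optimal integrability class, but not the price of each individual spectrum.

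Our lower bounds concern estimation at a single point. They do not restrict optimizers that carry information between iterations, such as the auxiliary threshold of Rockafellar and Uryasev (2000). We count only oracle calls, and we have not optimized constants or run experiments.

# Appendix

Appx. A proves Prop. 4 and the upper bound of Thm. 2. Appx. B proves the lower bound. Appx. C treats adaptive estimators (Thm. 6), and Appx. D proves the remaining statements.

## A Upper Bound on the Price

### A.1 Geometric weights

**Lemma 8.** *Let $0<\tau<1$ and $\zeta=\tau e^{\mathrm i\theta}$, and define $p,z$ as in Algorithm 1. Let $r_0<r_1<\cdots$ be ranks sampled at rate $p$. For vectors $a_0,\dots,a_{n-1}$, put $Y(\theta)=p^{-1}\sum_jz^ja_{r_j}$. Then*

$$\mathbb EY(\theta)=\sum_r\zeta^ra_r,\qquad \int_0^{2\pi}\mathbb E\|Y(\theta)\|^2\frac{d\theta}{2\pi}\le5\sum_r\|a_r\|^2 .$$

*Proof.* Since $2\operatorname{Re}(1-\zeta)=|1-\zeta|^2+1-\tau^2$, we have

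$$0<p<1,\qquad \frac{1-p}p=\frac{1-\tau^2}{|1-\zeta|^2},\qquad |z|=1.\tag{2}$$

Let $\xi_r$ indicate that rank $r$ is sampled. Then $Y=Y_0$, where $Y_n=0$ and $Y_r=\xi_ra_r/p+z^{\xi_r}Y_{r+1}$. As $z^{\xi_r}=1+\xi_r(\zeta-1)/p$, the means are $y_r=\sum_{i\ge r}\zeta^{i-r}a_i$, and

$$Y_r-y_r=(\xi_r/p-1)\big(a_r+(\zeta-1)y_{r+1}\big)+z^{\xi_r}(Y_{r+1}-y_{r+1}).$$

The two terms are orthogonal because $Y_{r+1}$ is independent of $\xi_r$. By (2),

$$\mathbb E\|Y\|^2\le\|y_0\|^2+2\,\frac{1-\tau^2}{|1-\zeta|^2}\sum_r\|a_r\|^2+2(1-\tau^2)\sum_{r\ge1}\|y_r\|^2 .$$

Average over $\theta$. The Poisson kernel averages to one. By Parseval's identity, $\|y_r\|^2$ averages to $\sum_{i\ge r}\tau^{2(i-r)}\|a_i\|^2$. The three terms thus contribute at most $1$, $2$ and $2$ times $\sum_r\|a_r\|^2$. ∎

### A.2 Proof of Prop. 4

Given $\theta$, each example is independently assigned to one sample, both or neither. Given its size, the union of the samples is uniform, and its assignments, read in sorted order, are independent of which set was drawn. The weights depend only on $\theta$ and these assignments. So Algorithm 1 is a minibatch rule.

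**The window.** For $r\in J$ we have $\mathbb E|B_r/p_0-r|\le\sqrt{r(1-p_0)/p_0}\le l$, so $\chi(r)\ge1/2$. Also,
$$|\chi(r+1)-\chi(r)|\le\frac{\mathbb E[B_{r+1}-B_r]}{2lp_0}=\frac1{2l}.$$
The function $W$ is positive on at most $5lp_0+1$ integers, and $B_r$ takes each value for at most $1/p_0\le l$ ranks on average. Hence

$$\sum_r\mathbb E\,W(B_r)^2\le6l.\tag{3}$$

Since $|\phi|\le1$ and $l\le R$, the function $u$ is bounded by $C$ and has increments at most $C/l$. It is supported on at most $2l$ points. Therefore

$$A\le Cl,\qquad D:=\sum_r(u(r+1)-u(r))^2\le C/l.$$

**Mean and second moment.** Condition on the pilot and apply Lemma 8 with $a_r=W(B_r)g_r$. Fourier inversion gives $\int F(\theta)\zeta^r\,d\theta/2\pi=\tau^ru(r)$ for $r\ge0$. Thus

$$\mathbb Ev=\sum_r\tau^ru(r)\chi(r)g_r=\langle\phi,g\rangle .$$

By (3), $\mathbb E\|v\|^2\le A\int\mathbb E\|Y\|^2\,d\theta/2\pi\le30Al$.

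**Batch size.** By (2), $p\le\big((1-\tau)^2+|1-e^{\mathrm i\theta}|^2\big)/(1-\tau^2)$. Parseval's identity gives

$$\mathbb E[M]\le np_0+n\,\frac{(1-\tau)^2+D/A}{1-\tau^2}\le Cn\Big(\frac R{l^2}+\frac1R+\frac R{lA}\Big).$$

Multiplying by $30Al$, and using $A\le Cl$ and $l\le R$, gives $CnR$. ∎

### A.3 Proof of the upper bound in Thm. 2

Write $Tf(r)=\sum_{k>r}f(k)$. The spectrum equals the constant $\sigma_{\lceil n/2\rceil}\le2/n$ plus the sum over blocks of $\pm T\nu_I$. Here ranks are counted from the top for the sign $+$ and from the bottom for the sign $-$. The constant has price at most $4$. By Prop. 1, it suffices to show $\sqrt{\mathsf P(T\nu_I)}\le C\gamma_I$.

Write $m=m_I>0$ and $H=H_I$. Let $f$ be $\nu_I$ averaged over each cell, and let $\bar f=m/R$. Each cell $Q$ contributes at most $b\,\nu_I(Q)$ to $\|T(\nu_I-f)\|_1$. By Prop. 1,

$$\sqrt{\mathsf P(T(\nu_I-f))}\le\sqrt n\,bm\le\sqrt{2nR}\,m.$$

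We decompose $f$ in the manner of Calderón and Zygmund. Let $\mathcal J_0=\{[R,2R)\}$. For $i\ge1$, let $\mathcal J_i$ consist of the maximal dyadic subintervals of $[R,2R)$ on which the mean of $f$ exceeds $2^i\bar f$. Let $f_i$ be $f$ averaged over each interval of $\mathcal J_i$ and unchanged elsewhere. Then $f_0=\bar f\,\mathbb 1_{[R,2R)}$ and $f_i=f$ for large $i$. Maximality gives $0\le f_i\le2^{i+1}\bar f$.

The function $Tf_0$ is $2m$ times a bump on $[0,2R)$. The difference $f_{i+1}-f_i$ vanishes outside the intervals $J\in\mathcal J_i$, and sums to zero on each of them. Hence $T((f_{i+1}-f_i)\mathbb 1_J)$ is $2^{i+2}\bar f|J|$ times a bump on $J$. Props. 1 and 4 give

$$\sqrt{\mathsf P(Tf)}\le C\sqrt{nR}\,\Big(m+\sum_{i\ge1}\sum_{J\in\mathcal J_i}2^i\bar f|J|\Big).$$

For $J\in\mathcal J_i$ with $i\geq1$, the values of $f$ that are at most $2^{i-1}\bar f$ have total mass at most $2^{i-1}\bar f|J|$. So $2^i\bar f|J|\le2\sum_{k\in J}f(k)\mathbb 1\{f(k)>2^{i-1}\bar f\}$. The double sum is therefore at most

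$$2\sum_kf(k)\big(1+\log_2^+(f(k)/\bar f)\big)\le Cm(1+H).$$

The last step uses $\sum_k f\log(f/\bar f)=mH$ and $x\log^+(x/\bar f)\le x\log(x/\bar f)+\bar f$. ∎

## B Lower Bound for Minibatch Rules

The proof has three steps.

1. We construct random datasets in which the ranks are shifted by an unknown amount.
2. We use them to bound the second differences of $\lambda$ at all scales in a weighted norm.
3. We convert this bound into a bound on the entropy.

### B.1 Randomly shifted datasets

Let $2^{15}\le R\le n/2$, $n'=\lfloor n/4\rfloor$ and $t\in[R/32,3R/32]$. The dataset has $n-n'$ *anchors* with fixed distinct losses, numbered $0,1,\dots$ in rank order, and $n'$ *fillers* with zero gradient. Each filler independently takes one of two loss values. With probability $t/n'$ it ranks ahead of all anchors, and otherwise behind them all. Any such configuration is realized by affine losses.

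Anchor $i$ has rank $i+X_t$, where $X_t\sim\operatorname{Bin}(n',t/n')$. Since $t\le n'/2$ and $n'\ge n/8$,

$$R/64\le\operatorname{Var}X_t\le R,\qquad t(n'-t)\ge\kappa:=nR/512.\tag{4}$$

The *score* $\eta$ of a filler is $1/t$ if it is ahead and $-1/(n'-t)$ otherwise. It has mean zero and variance $1/(t(n'-t))\le1/\kappa$.

### B.2 A weighted bound on second differences

Fix an unbiased rule with $V<\infty$, and a block $I$ with scale $R$, mass $m>0$ and entropy $H$. Count ranks from the block's end. Then $\lambda$ is monotone, and $\nu(k):=|\lambda(k)-\lambda(k-1)|\ge\nu_I(k)$. Put

$$\Lambda:=2\sqrt{\mathbb E[M]\,V/(nR)} .$$

Prop. 1 gives $\mathsf P(\sigma)\ge1$ and $\|\sigma\|_2\le\Lambda\sqrt R/2$. It remains to show $m(1+H)\le C\Lambda$. For $R<2^{15}$ this follows from $m\le\|\sigma\|_2$ and $H\le\log R$, so assume $R\ge2^{15}$.

Let
$$U=[\,7R/8,\ \min\{2R,n/2\}+R/8\,],\qquad t_0=R/16,\qquad Z_y=X_{t_0+y}-t_0\quad(|y|\le R/32).$$
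Then $\mathbb EZ_y=y$. For $x\in U$, anchor $x-t_0$ has rank $x+Z_y$. For a function $\phi$ of the rank, write $\phi^y(x)=\mathbb E\phi(x+Z_y)$.

The ranks $x+y$ and $x+Z_y$ lie in $[R/2,25n/32]$. Each rank in that range has at least $R/4$ ranks on either side, so monotonicity gives

$$0\le\lambda\le\Lambda\quad\text{on }[R/2,25n/32].\tag{5}$$

In particular, $m\le\Lambda$.

**Weights.** Let $\Sigma=\mathbb E\hat\lambda\hat\lambda^\top$. Passing to Gram matrices, $V=\max\{\operatorname{tr}(\Sigma\Gamma):\Gamma\succeq0,\ \Gamma_{rr}\le1\}$. This program is strictly feasible. By semidefinite duality, there is $\omega\ge0$ with

$$\Sigma\preceq\operatorname{diag}(\omega),\qquad\sum_r\omega(r)=V.\tag{6}$$

Extend $\omega$ by zero to $\mathbb Z$. For integer $y$, the law of $Z_y$ is unimodal with mode $y$. The standard bound on binomial point masses, Chebyshev's inequality and (4) give

$$\mathbb P(Z_y=y+z)\le q(z):=C\min\{R^{-1/2},R|z|^{-3}\}.$$

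For the second term, unimodality bounds the point mass by $(2/|z|)\,\mathbb P(|Z_y-y|\ge|z|/2)$. Note that $\sum_zq(z)\le C$. Define

$$\tilde\omega(x)=\sum_zq(z)\,\omega(x+z),\qquad \omega^*(x)=\sup_{p\in\{0,1,\dots\}}\Big(\frac1{2p+1}\sum_{|z|\le p}\tilde\omega(x+z)^{2/3}\Big)^{3/2}.$$

Both functions are positive, and $\omega^y(x)\le\tilde\omega(x+y)$ for integer $y$. The Hardy–Littlewood maximal operator is bounded on $\ell^{3/2}(\mathbb Z)$, so

$$\sum_x\omega^*(x)\le C\sum_x\tilde\omega(x)\le CV.\tag{7}$$

From now on, $h$ ranges over the powers of two in $[b,R/128]$. Define

$$\|\phi\|_h^2=\sum_{x\in U}\frac{\phi(x)^2}{\min_{|x'-x|\le h}\omega^*(x')},\qquad A_h=\frac{\lambda^h-2\lambda^0+\lambda^{-h}}{2h}.$$

**Lemma 9.** $\sum_h\|A_h\|_h^2\le C\,\mathbb E[M]/(nR)$.

*Proof.* For $j\ge0$, let
$$\mathcal E_j=\{4^{j-1}<M\le4^j\},\quad \pi_j=\mathbb P(\mathcal E_j),\quad \lambda_j=\mathbb E[\hat\lambda\mathbb 1_{\mathcal E_j}],\quad l_j=2^{-j}\sqrt\kappa.$$
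Then $\lambda=\sum_j\lambda_j$. We first show that for $a\in\{0,2\}$, integer $y_0$ and real $y$ with $|y|,|y_0|\le R/32$ and $|y-y_0|\le2l_j$,

$$\sum_{x\in U}\frac{(\partial_y^a\lambda_j^y(x))^2}{\tilde\omega(x+y_0)}\le C\pi_j\,l_j^{-2a}.\tag{8}$$

Give anchor $x-t_0$ an arbitrary scalar gradient $\xi_x$ for $x\in U$, and give the other anchors gradient zero. Run the rule on the random dataset with $t=t_0+y$. Conditioning on the dataset and using (6),

$$\mathbb E_y[v\mathbb 1_{\mathcal E_j}]=\sum_x\xi_x\lambda_j^y(x),\qquad\mathbb E_{y_0}v^2\le\sum_x\xi_x^2\,\tilde\omega(x+y_0).$$

The output depends on the fillers only through those that are sampled. Hence $\mathbb E_y[v\mathbb 1_{\mathcal E_j}]=\mathbb E_{y_0}[v\mathbb 1_{\mathcal E_j}\mathcal L_y]$, where $\mathcal L_y=\prod(1+(y-y_0)\eta)$. The product runs over the sampled fillers, with scores taken at $t_0+y_0$.

Condition on the sampled indices. On $\mathcal E_j$ there are at most $4^j$ factors. The coefficients of the powers $(y-y_0)^p$ are orthogonal, with second moments at most $\binom{4^j}p\kappa^{-p}\le l_j^{-2p}/p!$. Thus

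$$\mathbb E_{y_0}\big[\mathbb 1_{\mathcal E_j}(\partial_y^a\mathcal L_y)^2\big]\le\pi_j\sum_{p\ge a}\frac{p^{2a}(2l_j)^{2(p-a)}}{l_j^{2p}\,p!}\le C\pi_j\,l_j^{-2a}.$$

Cauchy–Schwarz and optimization over $\xi$ give (8).

Next, let $B\subseteq[-2h,2h]$ be a nonempty set of integers, and let $|x'-x|\le h$. The points $x+B$ lie within $3h$ of $x'$. By Jensen's inequality,

$$\frac1{|B|}\sum_{y_0\in B}\frac1{\tilde\omega(x+y_0)}\ge\Big(\frac1{|B|}\sum_{y_0\in B}\tilde\omega(x+y_0)^{2/3}\Big)^{-3/2}\ge\Big(\frac{|B|}{7h}\Big)^{3/2}\frac1{\omega^*(x')}.$$

We average (8) over $y_0\in B$ in two ways.

- If $h\le l_j$, take $B=[-h,h]$ and $a=2$. Then $\|\partial_y^2\lambda_j^y\|_h\le C\sqrt{\pi_j}/l_j^2$ for $|y|\le h$. Integrating twice gives $\|\lambda_j^h-2\lambda_j^0+\lambda_j^{-h}\|_h\le C\sqrt{\pi_j}\,(h/l_j)^2$.
- If $h>l_j$, take $y\in\{-h,0,h\}$, $B=[y-l_j,y+l_j]$ and $a=0$. Since $|B|\ge l_j$, we get $\|\lambda_j^y\|_h\le C\sqrt{\pi_j}\,(h/l_j)^{3/4}$.

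Summing over $j$,

$$\|A_h\|_h\le C\sum_j\frac{\sqrt{\pi_j}}{l_j}\min\Big\{\frac h{l_j},\Big(\frac{l_j}h\Big)^{1/4}\Big\}.$$

Both $h$ and $l_j$ run through geometric sequences, so the matrix of minima has bounded row and column sums. Schur's test gives $\sum_h\|A_h\|_h^2\le C\sum_j\pi_j4^j/\kappa\le C\,\mathbb E[M]/(nR)$. ∎

### B.3 From second differences to entropy

The next lemma is a form of the inequalities of Gundy (1969) and Davis (1970). We give a direct proof.

**Lemma 10.** *Let $Y_0,\dots,Y_p\ge0$, with $Y_0$ constant and $Y_{i+1}=Y_i\pm d_i$, where the signs are independent and fair and $d_i$ depends only on the past. Let $S=(\sum_id_i^2)^{1/2}$. Then $\mathbb E[Y_p\log Y_p]-Y_0\log Y_0\le3\,\mathbb ES$.*

*Proof.* The function $\Theta(x,y)=x\log(x+y)-3y$ satisfies $\partial_y\Theta\le-2$ and $\partial_x^2\Theta\le2/y$ for $x\geq0$ and $y>0$. For $0<|d|\le x$, $y\ge0$ and $y'=\sqrt{y^2+d^2}$,

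$$\tfrac12\sum_\pm\Theta(x\pm d,y')\le\Theta(x,y)-2(y'-y)+d^2/y'\le\Theta(x,y).$$

Iterating gives $\mathbb E\,\Theta(Y_p,S)\le\Theta(Y_0,0)$, which implies the claim. ∎

*Proof of the lower bound in Thm. 2.* Translate the dyadic grid by an offset drawn uniformly from $[0,R/64)$. Let $\mathcal K$ be the set of grid intervals of length $R/64$ contained in $U$. There are at most $C$ of them, and they cover the support of $\nu_I$.

On each $K\in\mathcal K$, the means of $\nu$ over grid intervals, down to length $b$, form a martingale as in Lemma 10. Its increment on $(x-h,x+h]$ is $\pm D_h(x)$, where

$$D_h(x)=\frac{\lambda(x+h)-2\lambda(x)+\lambda(x-h)}{2h}.$$

Let $x_h(k)$ be the center $x$ of the grid interval of length $2h$ containing $k$. It is uniform on $[k-h,k+h)$. Set $D_h=A_h=0$ outside $U$, and let $S(k)^2=\sum_hD_h(x_h(k))^2$.

**The square function.** By monotonicity, telescoping and (5),
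$$\sum_{x\in U}|\lambda(x+Z_y)-\lambda(x+y)|\le\Lambda|Z_y-y|.$$
With (4), this gives $\sum_x|D_h(x)-A_h(x)|\le2\Lambda\sqrt R/h$. These errors sum to at most $4\Lambda$ over $h\ge b\ge\sqrt R$. Take the expectation over the offset. Cauchy–Schwarz, (7) and Lemma 9 yield

$$\mathbb E\sum_kS(k)\le4\Lambda+\Big(\sum_k\omega^*(k)\Big)^{1/2}\Big(\mathbb E\sum_{k,h}\frac{A_h(x_h(k))^2}{\omega^*(k)}\Big)^{1/2}\le4\Lambda+\Big(CV\sum_h\|A_h\|_h^2\Big)^{1/2}\le C\Lambda .$$

Fix an offset with $\sum_kS(k)\le C\Lambda$.

**The entropy.** Let $\vartheta=64\Lambda b/R$ and $\Phi_\vartheta(x)=x\log^+(x/\vartheta)$. Let $Q'$ range over grid intervals of length $b$. By (5), $\nu(K)\le\Lambda$, so Lemma 10 gives
$$\sum_{Q'\subseteq K}\nu(Q')\log\frac{\nu(Q')}{\vartheta}\le3\sum_{k\in K}S(k).$$
Since $\Phi_\vartheta(x)\le x\log(x/\vartheta)+\vartheta$, we obtain

$$\sum_{K\in\mathcal K}\sum_{Q'\subseteq K}\Phi_\vartheta(\nu(Q'))\le C\Lambda .$$

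Each cell $Q$ of the block meets at most two intervals $Q'$, and conversely. By convexity, $\Phi_{2\vartheta}(x+x')\le\Phi_\vartheta(x)+\Phi_\vartheta(x')$. Hence $\sum_Q\Phi_{2\vartheta}(\nu_I(Q))\le C\Lambda$, and

$$mH=\sum_Q\nu_I(Q)\log\frac{\nu_I(Q)}{2\vartheta}+m\log\frac{128\Lambda}m\le C\Lambda .\qquad∎$$

## C Adaptive Estimators

We prove Thm. 6. For the lower bounds, fix an estimator with parameters $N,V,\beta$. We may assume that it never repeats a query.

**The factor $n/k$.** Give the largest losses to a uniformly random set of $k$ examples, by letting example $i$ have loss $i/(n+1)$, plus one if it is in the set. Give these examples a common uniform gradient $\xi\in\{\pm1\}$, and give the rest gradient zero. Then $\mathbb E[v\xi]\ge1/2$.

Let $\mathcal E$ be the event that a member of the set is queried. Since $\mathbb E[v\xi\mathbb 1_{\mathcal E^c}]=0$, we get $V\,\mathbb P(\mathcal E)\ge1/4$. Each of the first $n/2$ queries is the first hit with conditional probability at most $2k/n$. More than $n/2$ queries are made with probability at most $2N/n$. So $\mathbb P(\mathcal E)\le4kN/n$, and

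$$NV\ge n/(16k).\tag{9}$$

**A hard family.** Let $\delta=\beta+k^{-1/2}$ and $J=\lfloor\log_4(1/(88\delta))\rfloor$. Since $\max\{1,J\}\ge c\log\min\{k+1,1/\beta\}$, by (9) it suffices to prove $NV\ge cJ^2n/k$ when $J\ge1$. In that case $k\ge2^{15}$, and we use the datasets of Appx. B.1 with $R=k$.

Let $h_j=4^{-j}k/16$ for $1\le j\le J$. For $\epsilon\in\{\pm1\}^J$, define

$$t(\epsilon)=\frac k{16}+\sum_j\epsilon_jh_j\in\Big[\frac k{24},\frac k{12}\Big],\qquad\varphi(t(\epsilon))=\frac12\sum_j(-1)^j\epsilon_jh_j .$$

If two sign vectors first differ at $j$, their values of $t$ differ by at least $4h_j/3$, and their values of $\varphi$ by at most $4h_j/3$. Also $|\varphi|\le k/96$. So $\varphi$ extends to a 1-Lipschitz function on $\mathbb R$ that vanishes on $[k,\infty)$.

Give anchor $i<k$ the gradient $\varphi(k-i-1)-\varphi(k-i)\in[-1,1]$, and give the other anchors gradient zero. By telescoping, the gradient of the top-$k$ average is $\varphi(X_t)/k$.

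Draw $\epsilon$ uniformly and set $t=t(\epsilon)$. By (4), $|\mathbb E[v\mid\epsilon]-\varphi(t)/k|\le\delta$. Since $\sum_j1/h_j\le22\cdot4^J/k$,

$$\Delta:=\sum_j\frac{(-1)^j}{h_j}\,\mathbb E[v\epsilon_j]\ge\frac J{2k}-\frac{22\cdot4^J\delta}k\ge\frac J{4k}.\tag{10}$$

**Cancellation.** Suppose the estimator has queried $A$ fillers that are ahead and $B$ that are behind when it stops. Include its internal randomness in the transcript. As a function of $t$, the likelihood of the transcript is proportional to $e^{\psi(t)}$, where $\psi(t)=A\log t+B\log(n'-t)$. On $[k/24,k/12]$,

$$|\psi''|\le D:=(24/k)^2A+(2/n')^2B.$$

Let $t_j^\pm$ be $t(\epsilon)$ with $\epsilon_j$ set to $\pm1$. Given the transcript and the other signs, the mean of $\epsilon_j$ is $\tanh\frac12\big(\psi(t_j^+)-\psi(t_j^-)\big)$. One of the two points $t_j^\pm$ equals $t$, and they are $2h_j$ apart. By Taylor's theorem, this mean differs from $\tanh(h_j\psi'(t))$ by at most $\min\{2,h_j^2D\}$.

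The numbers $\tanh(h_j\psi'(t))/h_j$ have a common sign, are monotone in $j$, and are at most $|\psi'(t)|$ in absolute value. Their alternating sum is therefore at most $|\psi'(t)|$ in absolute value. Since the $h_j$ are geometric, $\sum_j\min\{2/h_j,h_jD\}\le C\sqrt D$. Hence

$$\Delta\le\mathbb E\big[|v|\,(|\psi'(t)|+C\sqrt D)\big]\le C\sqrt V\,\big(\mathbb E\psi'(t)^2+\mathbb ED\big)^{1/2}.$$

Given $\epsilon$, the quantity $\psi'(t)$ is the sum of the scores of the queried fillers. Wald's identities give

$$\mathbb E[\psi'(t)^2\mid\epsilon]\le N/\kappa,\qquad \mathbb E[A\mid\epsilon]\le Nt/n'\le Nk/n,\qquad\mathbb E[B\mid\epsilon]\le N.$$

Thus $\Delta\le C\sqrt{NV/(nk)}$. Comparison with (10) gives $NV\ge cJ^2n/k$.

**The upper bound.** The top-$k$ spectrum has the single nonzero increment $\nu^+(k)=1/k$. Its block has $\gamma_I\asymp\sqrt{n/k}\,\log(k+1)$. Thm. 2 then gives the claim when $\beta k<4$.

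Otherwise, let $k_0=\lfloor\beta k/2\rfloor$, and average the top-$k'$ spectra over $k-k_0<k'\le k$. The result is within $\beta$ of the top-$k$ spectrum in $\ell^1$, so an unbiased rule for it has bias at most $\beta$. Its increments are at most $2/(k_0k)$, have total mass at most $2/k$, and lie in at most two blocks, each with $R\le k$. For any block,

$$H_I\le\log\big(R\max\nu_I/m_I\big).\tag{11}$$

The function $x\mapsto x(1+\log(a/x))$ increases on $(0,a]$. Hence $m_I(1+H_I)\le(2/k)(1+\log(k/k_0))$, and Thm. 2 gives a price of at most $C(n/k)\log^2(1/\beta)$. ∎

## D Proofs of the Remaining Results

*Proof of Thm. 3.* Let $\Phi(x)=x\log^+x$. We use the identity

$$\sigma_{i+1}-\sigma_i=\int\big(1/n-|t-i/n|\big)_+\,ds(t).\tag{12}$$

For a block, put $\alpha=R/n$ and $\bar m=nm_I\le\|s\|_\infty$, and let $f$ be $\nu_I$ averaged over each cell. Then

$$\gamma_I=\sqrt\alpha\,\bar m(1+H_I),\qquad\bar mH_I=\frac1n\sum_kn^2f(k)\log\big(n^2f(k)\big)+\bar m\log\frac\alpha{\bar m}.\tag{13}$$

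(a) Each tent function in (12) has integral $n^{-2}$, and the tents sum to at most $1/n$. Jensen's inequality, applied to the cells and then to the tents, gives $\frac1n\sum_k\Phi(n^2f(k))\le\int\Phi(s')$. The last term in (13) is at most one. So $\gamma_I\le\sqrt\alpha\,(\|s\|_\infty+1+\int\Phi(s'))$. Since $\sum_I\sqrt\alpha\le C$, Thm. 2 gives the claim.

(b) Pass to a subsequence with bounded price, and fix $a\in(0,1/4)$. Boundedly many blocks have $\alpha\ge a/4$. For each of them, Thm. 2 and (13) bound $\frac1n\sum_k\Phi(n^2f(k))$ uniformly in $n$.

For these blocks, place the value $n^2f(k)$ on an interval of length $1/n$ at $1-k/n$ or $k/n$, according to the sign. Let $F_n$ be the sum of the resulting step functions. Then $\int\Phi(F_n)$ is bounded. The rescaled cells have length $O(n^{-1/2})$, so (12) shows that $F_n\,dt\to ds$ vaguely on $(a,1-a)$.

The $F_n$ are uniformly integrable, so they have a weak limit point in $L^1$. This limit is a density for $ds$ on $(a,1-a)$. Weak lower semicontinuity of the convex functional $\int\Phi$ gives $\int_a^{1-a}\Phi(s')<\infty$. ∎

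*Proof of Tab. 1.* Consider the first two rows. The largest $\lceil n/\rho\rceil$ weights sum to at least $1-1/e$, so $\mathsf P\ge n\|\sigma\|_2^2\ge c\rho$.

Blocks with $R=1$ have $\gamma_I\le\sqrt n\,\sigma_n\le\sqrt{n\sigma_n}\le C\sqrt\rho$. For $R\ge2$, (11) gives $m_I(1+H_I)\le R\max\nu_I$. By (12), $\gamma_I\le\alpha^{3/2}\sup s'$, where the supremum is over points at distance between $\alpha/2$ and $3/4$ from the block's end. For both spectra, this supremum is at most $16\rho^2e^{-\rho\alpha/2}$ for the sign $+$ and at most $C/\alpha$ for the sign $-$. Summing over the scales gives $\sum_I\gamma_I\le C\sqrt\rho$.

The third row follows from Thm. 2, as computed in Appx. C.

For the last row, the blocks of sign $+$ satisfy $\sum m_I\le\sigma_n$ and $\sum Rm_I\le1$. By Cauchy–Schwarz, $\sum\sqrt{nR}\,m_I\le\sqrt{n\sigma_n}$. The blocks of sign $-$ satisfy $\sum m_I\le2/n$, so $\sum\sqrt{nR}\,m_I\le2$. Finally, $H_I\le\log n$. ∎

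*Proof of Cor. 5.* Take an unbiased rule with $\mathbb E[M]V\le2\mathsf P$. Condition it on $M\ge1$ and multiply its weights by $\mathbb P(M\ge1)$. The new rule has mean size $M'\ge1$. Run it with probability $1/M'$ and multiply its weights by $M'$, returning zero otherwise. Both operations preserve unbiasedness and the product. We now have $\mathbb E[M]=1$ and $V\le2\mathsf P$.

The minimizer lies in the ball of radius $G/\mu$. On that ball, $v+\mu w$ is an unbiased subgradient of $\mathscr R_{\sigma,\mu}$ with second moment at most $B^2:=6\mathsf PG^2$. For a $\mu$-strongly convex objective with such an oracle, Lacoste-Julien et al. (2012) show that projected SGD with steps $2/(\mu(t+1))$ and output $\frac2{T(T+1)}\sum_{t=1}^Ttw_{t-1}$ has expected suboptimality at most $2B^2/(\mu(T+1))$. ∎

*Proof of Cor. 7.* For a bounded function $u$ on $[0,1]$, let $N_n(u)$ be $\sqrt{\mathsf P^{\rm ad}_0}$ of its discretization. This is a seminorm, with $N_n(u)\le\sqrt n\|u\|_\infty$ and $N_n(1)\le1$.

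For $\delta\le1/10$, let $u_\delta$ be zero up to $\frac12+\delta$, one from $\frac12+2\delta$ on, and linear in between. Thm. 3(a) gives $\sup_nN_n(u_\delta)<\infty$. For even $n\ge1/\delta$, the discretization of $2u_\delta$ is within $3\delta$ of the top-$(n/2)$ spectrum in $\ell^1$. Thm. 6 then gives $N_n(u_\delta)\ge c_0\log(1/\delta)$, with $c_0$ absolute.

Start from $n_0=1$ and $\delta_0=1/5$. At step $j\ge1$, set

$$A_j=j+\sum_{i<j}\varepsilon_i\sup_nN_n(u_{\delta_i}),\qquad\delta_j=e^{-A_j/(c_0\varepsilon_j)}.$$

Choose $0<\varepsilon_j\le2^{-j}/\sqrt{n_{j-1}}$ so small that $\delta_j\le\delta_{j-1}/2$ and $\delta_j\Psi(\varepsilon_j/\delta_j)\le2^{-j}$. This is possible because $\varepsilon_j/\delta_j\to\infty$ as $\varepsilon_j\to0$, while $\varepsilon_j\log(\varepsilon_j/\delta_j)\le A_j/c_0$. Then choose an even $n_j\ge\max\{n_{j-1},1/\delta_j\}$.

Let $s=s_0+\sum_j\varepsilon_ju_{\delta_j}$, with the constant $s_0\in[0,1]$ chosen so that $\int s=1$. This spectrum is bounded and absolutely continuous. The ramps rise on intervals with disjoint interiors, so $\int\Psi(s')\le1$.

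At $n=n_j$, the $j$-th term has seminorm at least $A_j$. The earlier terms contribute at most $A_j-j$. The constant and the sum of the later terms contribute at most one each. Hence $N_{n_j}(s)\ge j-2$. ∎
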